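\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{On the optimal dating of bubbles with time-varying\\ explosive and collapsing speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares estimators of bubble dates assume that the autoregressive root is constant within each regime. We show that an exponentially small departure from this assumption makes the sample-splitting estimator of the emergence date inconsistent. We then date an unknown, fixed number of bubbles without modelling their speeds. The shocks are independent with four moments, and regime lengths are proportional to the sample size $T$. The root may depend on time and on the past in any way, subject to a sign restriction and a lower bound on its distance from unity. With probability tending to one, an $O(T)$ procedure finds every collapse date exactly. It misses the emergence and recovery dates by at most the time needed to accumulate $(1+o(1))\log\log T$ units of Kullback--Leibler information at the lowest admissible speed. For Gaussian shocks and power-law lower bounds with unknown exponents, this accuracy is adaptively minimax, including the constant. A modified procedure keeps these guarantees and coincides asymptotically with least squares in the standard constant-root model with unequal exponents.
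\end{abstract}

\section{Introduction}

Dating a bubble is usually treated as a break date problem for an autoregression. The price follows a random walk, turns mildly explosive at the emergence date, turns mean-reverting at the collapse date, and is a random walk again after the recovery date. Phillips et al.\ (2011, 2015) read the dates from recursive unit root statistics. Phillips and Shi (2018) reversed the recursion to date the recovery, and Sarkar and Wells (2026) allowed for persistent stochastic volatility.

Sharper results are available for least squares, whose use for bubbles is studied by Harvey et al.\ (2017) and Kejriwal et al.\ (2025), among others. Building on Chong (2001) and Pang et al.\ (2018), Pang et al.\ (2021) estimated the breaks one at a time. Kurozumi and Skrobotov (2023a, KS hereafter) added the recovery. With roots $1+c_a/T^a$ and $1-c_b/T^b$, the collapse date is estimated exactly and the emergence date with error $O_p(T^{2a-1})$. The recovery date is estimated exactly if $a<b$ and with error $O_p(T^b)$ if $a>b$. Related work covers several bubbles (Harvey et al., 2020), weighting for volatility (Kurozumi and Skrobotov, 2023b) and confidence sets (Kurozumi and Skrobotov, 2025).

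As far as we know, these rates have been obtained only for roots that are constant within regimes. Nothing in the notion of a bubble requires this, and KS note that the growth of U.S.\ house prices slowed before the collapse. We therefore ask how much of this accuracy survives when the speeds are not modelled at all.

For the existing estimators, very little may survive. A drift of relative size $\exp(-\theta T^{1-a})$ in the explosive speed, for a small $\theta>0$, sends the sample-splitting estimator of the emergence date to the boundary of its search range. The recovery estimator has the same weakness when $a<b$ (Theorem \ref{th:ls}).

For a suitable estimator, almost everything survives. We consider an AR(1) model with independent shocks and regimes of length proportional to $T$. The root is any predictable process that lies on the correct side of unity and not too close to it. Our procedure finds the number of bubbles and their collapse dates. If the explosive and collapsing speeds are at least $\delta_a$ and $\delta_b$, both unknown, then the errors for the emergence date $k_e$ and the recovery date are at most $1+o_p(1)$ times
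\[
\frac{2\sigma^2\log\log T}{\delta_a^2\,y_{k_e}^2}\qquad\text{and}\qquad\frac{4\log\log T}{\delta_b},
\]
where $y_{k_e}$ and $\sigma^2$ are the level of the series and the shock variance at emergence. Gradual emergence and recovery are also covered (Theorem \ref{th:main}). Under Gaussian shocks, neither the factor $\log\log T$ nor the constants 2 and 4 can be improved in the worst case, except on a vanishing set of exponents $a>1/2$ and $b$ (Theorem \ref{th:opt}). Finally, the procedure can be used to screen the least squares dates, so that robustness costs nothing asymptotically in the model of KS (Theorem \ref{th:hybrid}).

The closest work outside the bubble literature is Kley et al.\ (2024). They date a one-sided shift in the mean of a series with stationary noise when the later signal is irregular, under a condition that lets them estimate the size of the gap. Mallik et al.\ (2011) and Vogt and Dette (2015) estimate the start of a smooth change. Several of our ideas have precedents. Scanning over scales follows D\"umbgen and Spokoiny (2001), and our statistics resemble the backward supremum statistic of Phillips et al.\ (2015). An iterated logarithm as the price of an unknown scale appears in Farrell (1964), Spokoiny (1996) and Verzelen et al.\ (2023). Lower bounds that hold for most parameter values go back to Rissanen (1984). The added difficulty here is that the regressor is endogenous, and its size, anywhere from $O(1)$ to exponentially large, is governed by the unknown coefficient path.

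Section 2 sets out the model and Section 3 treats least squares. Section 4 presents the new procedure, Section 5 its optimality, and Section 6 the constant coefficient case. Section 7 concludes. Theorems are proved in Appendix A and lemmas in Appendix B.

\section{Model and Assumptions}

We observe $y_0,\ldots,y_T$ generated by
\begin{equation}\label{model}
\Delta y_t=\rho_ty_{t-1}+\varepsilon_t,\qquad t=1,\ldots,T.
\end{equation}
For some filtration $\{\F_t\}$, $y_0=o_p(T^{1/2})$ is $\F_0$-measurable and $\rho_t$ is $\F_{t-1}$-measurable. We call $|\rho_t|$ the speed. Intervals of dates contain integers only.

\begin{assumption}\label{as:dates}
There are $J\ge0$ bubbles, with nonrandom dates
$0<k_e^{(1)}<k_c^{(1)}<k_r^{(1)}<k_e^{(2)}<\cdots<k_r^{(J)}<T$.
Each of the resulting $3J+1$ regimes has length at least $\tau T$, where $\tau>0$.
\end{assumption}

We drop the superscript when discussing a given bubble. The regime $(k_e,k_c]$ is explosive, $(k_c,k_r]$ is collapsing, and the remaining regimes are normal.

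\begin{assumption}\label{as:err}
$\varepsilon_t=\sigma_te_t$, where the $e_t$ are i.i.d.\ with mean zero, unit variance and finite fourth moment, and $e_t$ is $\F_t$-measurable and independent of $\F_{t-1}$. The $\sigma_t$ are nonrandom with $0<\underline\sigma\le\sigma_t\le\bar\sigma<\infty$, and $|\sigma_t-\sigma_k|\le C_\sigma|t-k|/T$ whenever $k$ is an emergence or recovery date.
\end{assumption}

\begin{assumption}\label{as:sign}
$\rho_t=0$ in normal regimes, $\rho_t>0$ in explosive regimes, and $-1\le\rho_t<0$ in collapsing regimes. There are $\bar a\in(0,1)$ and $\nu\ge0$ such that, in every explosive or collapsing regime $(p,q]$,
\[
|\rho_t|\ge T^{-\bar a}\{\min(t-p,\,q+1-t)/T\}^{\nu}.
\]
\end{assumption}

The model may change with $T$, but $J$, the law of $e_t$ and the constants do not. All of them are unknown. Assumption \ref{as:err} permits volatility shifts away from the emergence and recovery dates. Assumption \ref{as:sign} imposes no smoothness and no upper bound on the explosive speed. It allows nonlinear feedback, acceleration, a slowdown at the peak, and a collapse that removes the whole run-up in its first period.

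A date can be estimated accurately only if the speed near it is not too low. A \emph{floor} is a nonrandom, positive, nondecreasing sequence $d(1),d(2),\ldots$, possibly depending on $T$, with $d(2s)\le Dd(s)$ for a fixed $D$. A bubble has floors $d_e$ and $d_r$ if
\[
\rho_{k_e+s}\ge d_e(s)\quad\text{and}\quad-\rho_{k_r+1-s}\ge d_r(s)\qquad\text{for }1\le s\le\tau T.
\]
Floors appear in our error bounds but not in our estimators. The leading example is
\begin{equation}\label{power}
d_e(s)=c_aT^{-a}(s/T)^\gamma,\qquad d_r(s)=c_bT^{-b}(s/T)^\gamma,
\end{equation}
with $c_a,c_b>0$ and $a,b\in(0,1)$. Here $\gamma=0$ describes abrupt changes and $\gamma>0$ gradual ones.

In the \emph{constant coefficient model}, $J=1$, the dates are $\lfloor\tau_eT\rfloor$, $\lfloor\tau_cT\rfloor$ and $\lfloor\tau_rT\rfloor$, $\sigma_t$ is constant, and the two speeds equal $c_aT^{-a}$ and $c_bT^{-b}$. This is the i.i.d.\ model of KS without its asymptotically negligible drift terms.

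\section{Least Squares Estimation with Varying Speeds}

For an interval $B$, put
\[
S_B=\sum_{t\in B}y_{t-1}\Delta y_t,\qquad V_B=\sum_{t\in B}y_{t-1}^2,\qquad Z_B=S_B/\sqrt{V_B},
\]
with $0/0=0$. Let $J=1$ with fixed break fractions, and grant least squares the true $k_c$. Minimizing the sum of squared residuals in each subsample gives the sample-splitting estimators
\[
k_e^{LS}=\arg\max_{\underline\tau_e\le k/T\le\bar\tau_e}\{Z_{(0,k]}^2+Z_{(k,k_c]}^2\},\qquad
k_r^{LS}=\arg\max_{\underline\tau_r\le k/T\le\bar\tau_r}\{Z_{(k_c,k]}^2+Z_{(k,T]}^2\},
\]
where $0<\underline\tau_e<\tau_e<\bar\tau_e<\tau_c<\underline\tau_r<\tau_r<\bar\tau_r<1$. One may also impose the unit root in the first regime, in the spirit of Harvey et al.\ (2017). This gives $k_e^{R}$, the maximizer of $Z^2_{(k,k_c]}$ over the same range as $k_e^{LS}$.

\begin{theorem}\label{th:ls}
In the constant coefficient model under Assumption \ref{as:err}, multiply $\rho_t$ by $1+\xi_Tf(t/T)$, where $0<\xi_T\le1$ and $f:[0,1]\to[0,\infty)$ is continuous and strictly monotone.\\
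(i) If $\xi_T\ge\exp(-\theta T^{1-a})$ for some $\theta<c_a(\bar\tau_e-\tau_e)$, then $k_e^{LS}/T\pto\bar\tau_e$.\\
(ii) If $a<b$ and $\xi_T\ge\exp(-\theta T^{1-b})$ for some $\theta<c_b(\tau_r-\underline\tau_r)$, then $k_r^{LS}/T\pto\underline\tau_r$.\\
(iii) If $\xi_T=1$ and $1+f(\tau^*)=\{1+f(\tau_c)\}/2$ for some $\tau^*\in(\tau_e,\bar\tau_e)$, then $k_e^R/T\pto\tau^*$.
\end{theorem}

In (i) and (ii) the limit is the trimming point chosen by the user. The cause is the geometric growth that makes the collapse easy to date. Least squares weights $\rho_t$ by $y_{t-1}^2$, so it gains more from fitting a minute variation at a high price than from fitting the true break at a low one. Imposing the unit root does not remove the problem. In (iii), the estimator reports the date at which the bubble reached half of its final speed.

\section{Estimation of Break Dates under Sign Restrictions}

Let
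\[
\ell=\log\log T,\qquad m=\max(4,\lceil\log\ell\rceil),\qquad I=\lfloor\log_2(T/\log T)\rfloor,\qquad N=m2^I,
\]
and $\hat\sigma^2(p)=N^{-1}\sum_{t=p+1}^{p+N}(\Delta y_t)^2$. As in sample splitting, we estimate the collapse dates first.

Call $k$ a \emph{peak} if $y_k^2\ge\hat\sigma^2(0)T\log T$ and there are $p<k<q$ such that $\max(|y_p|,|y_q|)\le|y_k|/2$ and $|y_t|<|y_k|$ for all $t\in[p,q]\setminus\{k\}$. Each peak is an estimated collapse date $\hat k_c$.

A \emph{block of level $i$} is an interval $((u-1)2^i,u2^i]$ with $u$ an integer. For $2N\le k\le T-2N$, let $\mathcal B_i^e(k)$ be the last $m$ blocks of level $i$ contained in $(0,k]$, and let $\mathcal B_i^r(k)$ be the first $m$ contained in $(k,T]$. Writing $Z^+$ and $Z^-$ for positive and negative parts, define
\begin{align*}
Q_e(k)&=\max_{0\le i\le I}\sum_{B\in\mathcal B_i^e(k)}(Z_B^+)^2,&
h_e(k)&=2(1+1/m)\,\ell\min\{\hat\sigma^2(k-2N),\,\ell\hat\sigma^2(0)\},\\
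Q_r(k)&=\max_{0\le i\le I}\sum_{B\in\mathcal B_i^r(k)}(Z_B^-)^2,&
h_r(k)&=2(1+1/m)\,\ell\min\{\hat\sigma^2(k+N),\,\ell\hat\sigma^2(0)\}.
\end{align*}
For each peak, set
\[
\hat k_e=\max\{k<\hat k_c:Q_e(k)\le h_e(k)\},\qquad
\hat k_r=\min\{k>\hat k_c:Q_r(k)\le h_r(k)\},
\]
using $\hat k_c$ if the set is empty. Thus $\hat k_e$ is the last date before the peak whose recent past shows no sign of explosion. Likewise, $\hat k_r$ is the first date after the peak whose near future shows no sign of mean reversion. We abbreviate ``with probability approaching one'' to w.p.a.1.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:dates}--\ref{as:sign}, the peaks are exactly the $J$ collapse dates w.p.a.1. For each bubble and any floors $d_e,d_r$ that it has, there is a constant $C$ such that, w.p.a.1, $k_e\le\hat k_e<k_c<\hat k_r\le k_r$ and
\begin{align}
\frac{y_{k_e}^2}{2\sigma_{k_e}^2}\sum_{s=1}^{|\hat k_e-k_e|}d_e(s)^2&\le(1+C/m)\,\ell,\label{b1}\\
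\frac14\sum_{s=1}^{|\hat k_r-k_r|}d_r(s)&\le(1+C/m)\,\ell.\label{b2}
\end{align}
Moreover, for any $\F_{k_c}$-measurable $L_T>0$ with $\sqrt T/L_T=O_p(1)$, w.p.a.1,
\begin{equation}\label{b3}
1\{|y_{k_r}|\ge L_T\}\,\frac{L_T^2}{2\sigma_{k_r}^2}\sum_{s=1}^{|\hat k_r-k_r|}d_r(s)^2\le(1+C/m)\,\ell.
\end{equation}
\end{theorem}

The theorem holds along every sequence of models, and hence uniformly over models that share the same constants and the same law of $e_t$.

To compare it with KS, take \eqref{power} with $\gamma=0$. Lemma \ref{l:path} shows that $\sqrt T/|y_{k_e}|=O_p(1)$. The emergence date is therefore estimated exactly when $a<1/2$, and with error $O_p(T^{2a-1}\ell)$ otherwise. The recovery error is always $O_p(T^b\ell)$. By \eqref{b3}, it is zero w.p.a.1 if the collapse leaves $|y_{k_r}|\ge T$, as happens in the constant coefficient model with $a<b$. All the exact dating conclusions of KS are thus retained, and their other rates lose only the factor $\ell$.

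The three bounds express one principle. Under Gaussian shocks, observation $t$ carries Kullback--Leibler information $\rho_t^2y_{t-1}^2/(2\sigma_t^2)$ against the random walk. At a high price level this gives the summands in \eqref{b1} and \eqref{b3}. After a complete collapse at speed $d$, $y_{t-1}^2$ averages about $\sigma_t^2/(2d)$, which gives $d/4$. In each case the estimator stops once $\ell$ units have accumulated.

\begin{remark}
The procedure takes $O(T)$ arithmetic operations. There are at most $2T$ blocks. The level $i$ sums are moving sums that depend on $k$ only through $\lfloor k/2^i\rfloor$ or $\lceil k/2^i\rceil$, so their maxima can be passed down from coarse to fine levels. Peaks are found by one pass in each direction with a stack.
\end{remark}

\section{Optimality of the Break Date Estimators}

Fix $\gamma\ge0$, $\nu\ge\gamma$, $c_a$, $c_b$ and $\bar a$. Let $(a,b)$ range over $[a_1,a_2]\times[b_1,b_2]$, where
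\[
\max(0,\tfrac12-\gamma)<a_1<a_2<\bar a,\qquad 0<b_1<b_2<\bar a.
\]
(When $a<1/2-\gamma$, the emergence date is estimated exactly by \eqref{b1}.) Let $\mathcal P_T(a,b)$ be the set of models with $J=1$, $y_0=0$ and $\varepsilon_t\sim N(0,1)$ that satisfy Assumptions \ref{as:dates}--\ref{as:sign} with $\tau=1/5$ and have the floors \eqref{power}. Define
\[
n_e=T\left\{\frac{2(2\gamma+1)\ell}{c_a^2T^{1-2a}k_e}\right\}^{1/(2\gamma+1)},\qquad
n_r=T\left\{\frac{4(\gamma+1)\ell}{c_bT^{1-b}}\right\}^{1/(\gamma+1)}.
\]
For $j\in\{e,r\}$ and $x>0$, the worst-case error probability of an estimator $\tilde k_j$ is
\[
\mathcal R_j(\tilde k_j;a,b,x)=\sup_{P\in\mathcal P_T(a,b)}P(|\tilde k_j-k_j|>xn_j).
\]

\begin{theorem}\label{th:opt}
Let $H(x)=P(\chi_1^2<x^{-(2\gamma+1)})$.\\
(i) The estimators of Section 4, defined arbitrarily if the number of peaks is not one, satisfy
\[
\limsup_{T\to\infty}\sup_{a,b}\mathcal R_e(\hat k_e;a,b,x)\le H(x)\quad(x>0),\qquad
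\lim_{T\to\infty}\sup_{a,b}\mathcal R_r(\hat k_r;a,b,x)=0\quad(x>1).
\]
(ii) Let $\tilde k_e$ and $\tilde k_r$ be any estimators that do not depend on $(a,b)$. For each $x$ there are sets $\mathcal N_T^e$ and $\mathcal N_T^r$, with Lebesgue measure tending to zero, such that
\[
\liminf_{T\to\infty}\inf_{a\notin\mathcal N_T^e,\,b}\mathcal R_e(\tilde k_e;a,b,x)\ge H(x)\quad(x>0),\qquad
\lim_{T\to\infty}\inf_{a,\,b\notin\mathcal N_T^r}\mathcal R_r(\tilde k_r;a,b,x)=1\quad(x<1).
\]
\end{theorem}

For the emergence date, the theorem determines the whole adaptive minimax tail function, and one estimator attains it at every $x$. For the recovery date, the error probability jumps from one to zero at $x=1$. Part (ii) is stronger than a minimax statement over $(a,b)$, because a competitor can do better only on a vanishing set of exponents.

\begin{remark}
For $\gamma=0$, the proof of (ii) uses only nonrandom, piecewise constant, mild roots with one more regime than in KS. Allowing a bubble to have two speeds therefore costs as much as allowing its speed to be arbitrary.
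\end{remark}

\begin{remark}
Heuristically, the two constants come from different laws of the iterated logarithm. The constant 2 reflects the classical law, which governs how long a random walk can imitate a trend. The constant 4 reflects the law $\liminf_{t\to\infty}t^{-2}\log\log t\int_0^tW(u)^2du=1/8$ for Brownian motion (Donsker and Varadhan, 1977), which governs how long it can imitate mean reversion. Equating $n^2/(8\ell)$ with $n/(2d)$ gives $n=4\ell/d$.
\end{remark}

\section{Constant Coefficient Case}

The factor $\ell$ is unavoidable in the worst case, but it need not be paid when the roots are constant. Let $k_e^\circ$ and $k_r^\circ$ be any competing estimators for a given bubble. We keep them only if they are compatible with $\hat k_e$ and $\hat k_r$.

Let $\hat\delta_e=|S_B|/V_B$, where $B$ is the first block of level $I$ in $(\hat k_e+N,T]$. Define $\hat\delta_r$ in the same way from the last block of level $I$ in $(0,\hat k_r-N]$. Put
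\[
w_e=(1+m^{-1/2})\frac{h_e(\hat k_e)}{\hat\delta_e^2\,y_{\hat k_e}^2},\qquad
w_r=(1+m^{-1/2})\frac{4\ell}{\hat\delta_r}\,1\{y_{\hat k_r}^2\le\hat\sigma^2(0)T/\ell\},
\]
and set either to zero if it is undefined. Let $\check k_e=k_e^\circ$ if $-w_e/m\le\hat k_e-k_e^\circ\le w_e$, and $\check k_e=\hat k_e$ otherwise. Let $\check k_r=k_r^\circ$ if $-w_r/m\le k_r^\circ-\hat k_r\le w_r$, and $\check k_r=\hat k_r$ otherwise.

\begin{theorem}\label{th:hybrid}
(i) Under Assumptions \ref{as:dates}--\ref{as:sign}, and for any $k_e^\circ$ and $k_r^\circ$, the bounds \eqref{b1}--\eqref{b3} hold w.p.a.1 for $\check k_e$ and $\check k_r$, with $C/\sqrt m$ in place of $C/m$. Hence these estimators also satisfy Theorem \ref{th:opt}(i).\\
(ii) In the constant coefficient model with $a\ne b$, let $k_e^\circ$ and $k_r^\circ$ be the sample-splitting estimators computed with $\hat k_c$ in place of $k_c$. Then $\check k_e=k_e^\circ$ and $\check k_r=k_r^\circ$ w.p.a.1.
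\end{theorem}

The screened estimators thus have the same limiting behavior as least squares in the model for which least squares was designed. They also remain accurate in the models of Theorem \ref{th:ls}, where it is inconsistent.

\section{Concluding Remarks}

Constancy of the root within regimes is essential to sample splitting, but it contributes little to the accuracy with which bubbles can be dated. Under sign restrictions and unknown lower bounds on the speeds, the exact dating results survive and the other rates lose a factor $\log\log T$. In the Gaussian classes of Section 5, this factor and its constant are optimal.

Our results are first-order asymptotics, and we have not studied finite-sample performance. Since $\log\log T$ grows very slowly, the thresholds would need calibration before empirical use. We have also left aside serially correlated shocks and roots that cross unity within a regime.

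\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chong, T. T.-L. (2001). Structural change in AR(1) models. \emph{Econometric Theory} 17, 87--155.
\item Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. \emph{Electronic Journal of Probability} 14, 752--779.
\item Donsker, M. D. and Varadhan, S. R. S. (1977). On laws of the iterated logarithm for local times. \emph{Communications on Pure and Applied Mathematics} 30, 707--753.
\item Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences} 53, 274--275.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
\item Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics} 35, 36--72.
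\item Harvey, D. I., Leybourne, S. J. and Sollis, R. (2017). Improving the accuracy of asset price bubble start and end date estimators. \emph{Journal of Empirical Finance} 40, 121--138.
\item Harvey, D. I., Leybourne, S. J. and Whitehouse, E. J. (2020). Date-stamping multiple bubble regimes. \emph{Journal of Empirical Finance} 58, 226--246.
\item Kejriwal, M., Nguyen, L. and Perron, P. (2025). An improved procedure for retrospectively dating the emergence and collapse of bubbles. \emph{Journal of Time Series Analysis}.
\item Kley, T., Liu, Y. P., Cao, H. and Wu, W. B. (2024). Change point analysis with irregular signals. arXiv:2409.08863.
\item Kurozumi, E. and Skrobotov, A. (2023a). On the asymptotic behavior of bubble date estimators. \emph{Journal of Time Series Analysis} 44, 359--373. arXiv:2110.04500.
\item Kurozumi, E. and Skrobotov, A. (2023b). Improving the accuracy of bubble date estimators under time-varying volatility. arXiv:2306.02977.
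\item Kurozumi, E. and Skrobotov, A. (2025). Confidence sets for the emergence, collapse, and recovery dates of a bubble. arXiv:2511.16172.
\item Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. \emph{Biometrika} 98, 887--900.
\item Pang, T., Chong, T. T.-L., Zhang, D. and Liang, Y. (2018). Structural change in nonstationary AR(1) models. \emph{Econometric Theory} 34, 985--1017.
\item Pang, T., Du, L. and Chong, T. T.-L. (2021). Estimating multiple breaks in nonstationary autoregressive models. \emph{Journal of Econometrics} 221, 277--311.
\item Phillips, P. C. B. and Shi, S. (2018). Financial bubble implosion and reverse regression. \emph{Econometric Theory} 34, 705--753.
\item Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: Limit theory of real-time detectors. \emph{International Economic Review} 56, 1079--1134.
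\item Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s Nasdaq: When did exuberance escalate asset values? \emph{International Economic Review} 52, 201--226.
\item Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory} 30, 629--636.
\item Sarkar, A. and Wells, M. T. (2026). Is there an AI bubble? Robust date-stamping for periods of exuberance. arXiv:2604.12062.
\item Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics} 24, 2477--2498.
\item Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Annals of Statistics} 51. arXiv:2010.11470.
\item Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. \emph{Annals of Statistics} 43, 713--740.
\end{list}}

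\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Appendix}\end{center}

Throughout, $T$ is large, and $c$ and $C$ are positive constants that do not depend on $T$ and may change between occurrences. We write
\[
M_B=\sum_{t\in B}y_{t-1}\varepsilon_t,\quad A_B=\sum_{t\in B}|\rho_t|y_{t-1}^2,\quad
\Pi_{p,q}=\prod_{t=p+1}^q(1+\rho_t),\quad R(p,q)=\max_{p\le u<v\le q}\Big|\sum_{t=u+1}^v\varepsilon_t\Big|,
\]
and $R=R(0,T)$. Kolmogorov's inequality gives $R(p,q)=O_p(\sqrt{q-p})$. We often use that $m^C/\ell^c\to0$ and $\ell^CN/T\to0$ for all $c$ and $C$.

\section{Proofs of Theorems}

\noindent{\bf Proof of Theorem \ref{th:ls}}: By Lemma \ref{l:path}(b) and $\max_{t\le k_e}|y_t|=O_p(\sqrt T)$, for each $\eta>0$ we have, w.p.a.1,
\begin{equation}\label{conc}
1+V_{(0,q-\eta T]}\le e^{-cT^{1-a}}y_{q-1}^2\qquad\text{for all }k_e+\eta T\le q\le k_c.
\end{equation}
Since $\eta$ is arbitrary and $f$ is uniformly continuous, the $y_{t-1}^2$-weighted mean of $f(t/T)$ over $(p,q]$ is $f(q/T)+o_p(1)$, uniformly over these $q$ and over $p\le q-\eta T$.

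(i) Let $\delta=c_aT^{-a}$, $V_1=V_{(0,k]}$, $V_2=V_{(k,k_c]}$ and $V=V_1+V_2$. The vector $u_k$ with entries
\[
(V_1V_2/V)^{1/2}\,y_{t-1}\big(1\{t\le k\}/V_1-1\{t>k\}/V_2\big),\qquad 1\le t\le k_c,
\]
has unit length and is orthogonal to $(y_{t-1})$. The two vectors span the regressors of the model with a break at $k$, so $k_e^{LS}$ maximizes $|\langle u_k,\Delta y\rangle|$. Write $\Delta y_t=\delta\{1+\xi_Tf(t/T)\}y_{t-1}+r_t$. Then $r_t=\varepsilon_t$ for $t>k_e$, and $\|r\|=O_p(T)$. Hence, uniformly in $k$,
\begin{equation}\label{gain}
|\langle u_k,\Delta y\rangle|=\delta\xi_T(V_1V_2/V)^{1/2}|\bar f_1-\bar f_2|+O(\|r\|),
\end{equation}
where $\bar f_1$ and $\bar f_2$ are the weighted means of $f$ on the two sides of $k$.

Let $\bar V$ be the value of $V_1$ at $k=\lfloor\bar\tau_eT\rfloor$. By Lemma \ref{l:path}(b), $\log\sqrt{\bar V}\ge\{c_a(\bar\tau_e-\tau_e)-o_p(1)\}T^{1-a}$, so $\|r\|=o_p(\delta\xi_T\sqrt{\bar V})$. Divide \eqref{gain} by $\delta\xi_T\sqrt{\bar V}$. At $k=\lfloor\bar\tau_eT\rfloor$ we have $V_2/V\pto1$, and the ratio tends to $|f(\bar\tau_e)-f(\tau_c)|>0$. Over $k\le(\bar\tau_e-\eta)T$ it tends to zero uniformly, because $V_1=o_p(\bar V)$ by \eqref{conc}.

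(ii) W.p.a.1, $\Pi_{k_c,T}|y_{k_c}|\ge\exp(cT^{1-a}-CT^{1-b})$. Since $a<b$, Lemma \ref{l:path}(a) gives $y_t=\Pi_{k_c,t}y_{k_c}\{1+o_p(1)\}$ uniformly in $t\ge k_c$. Therefore $V_{(p+\eta T,T]}\le e^{-cT^{1-b}}y_p^2$ for all $k_c\le p\le k_r-\eta T$ w.p.a.1, and weighted means now concentrate at left endpoints.

On the sample $(k_c,T]$, the argument leading to \eqref{gain} applies with $\delta=c_bT^{-b}$ and $\|r\|=O_p(\sqrt T|y_{k_r}|)$. Let $\bar V$ be the value of $V_2=V_{(k,T]}$ at $k=\lceil\underline\tau_rT\rceil$. Then $\log(\sqrt{\bar V}/|y_{k_r}|)\ge\{c_b(\tau_r-\underline\tau_r)-o_p(1)\}T^{1-b}$, so again $\|r\|=o_p(\delta\xi_T\sqrt{\bar V})$. The normalized criterion tends to $|f(\tau_c)-f(\underline\tau_r)|>0$ at this $k$, and to zero uniformly over $k\ge(\underline\tau_r+\eta)T$.

(iii) The condition on $\tau^*$ forces $f$ to be increasing. Let $\delta=c_aT^{-a}$ and $\hat\rho_B=S_B/V_B$. By \eqref{conc} and $|M_B|/V_B\le\|\varepsilon\|/\sqrt{V_B}$, we have $\hat\rho_{(p,q]}=\delta\{1+f(q/T)+o_p(1)\}$ uniformly over the pairs $(p,q)$ described after \eqref{conc}. The criterion is
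\[
F(k)=\max_\lambda\{2\lambda S_{(k,k_c]}-\lambda^2V_{(k,k_c]}\},
\]
with maximizer $\lambda_k=\delta\{1+f(\tau_c)+o_p(1)\}=2\delta\{1+f(\tau^*)+o_p(1)\}$ uniformly over the search range. Let $k'=\lfloor(\tau^*-\eta)T\rfloor$ for a small $\eta$. Using $\lambda_k$ in the expression for $F(k')$ shows that, w.p.a.1,
\begin{align*}
F(k')-F(k)&\ge\lambda_kV_{(k,k']}(\lambda_k-2\hat\rho_{(k,k']})>0&&\text{for all }k\le k'-\eta T,\\
F(k')-F(k)&\ge\lambda_kV_{(k',k]}(2\hat\rho_{(k',k]}-\lambda_k)>0&&\text{for all }k\ge(\tau^*+\eta)T.
\end{align*}
This proves (iii). $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:main}}: The statement about peaks is Lemma \ref{l:path}(c). Fix a bubble and one of its dates $k_0\in\{k_e,k_r\}$. Write $Q$, $h$ and $d$ for the corresponding statistic, threshold and floor, and let $\sigma=\sigma_{k_0}$. Observation $k_e+s$, or $k_r+1-s$, is said to have \emph{depth} $s$. The \emph{candidate at distance $n$} is $k=k_e+n$, or $k=k_r-n$, so the observations between it and $k_0$ have depths $1,\ldots,n$. A candidate is accepted if $Q(k)\le h(k)$. Let $X_B=(Z_B^+)^2$ in an explosive regime and $X_B=(Z_B^-)^2$ in a collapsing one.

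\emph{Step 1: the true date is accepted.} For $0\le n\le N$, the local variance estimate in $h(k)$ uses only normal observations within $2N$ of $k_0$. By Assumption \ref{as:err} and Kolmogorov's inequality, it equals $\sigma^2+O(N/T)+O_p(N^{-1/2})$ uniformly. Also $\underline\sigma^2/2\le\hat\sigma^2(0)\le2\bar\sigma^2$ w.p.a.1. Hence
\begin{equation}\label{thr}
h(k)=2(1+1/m)\sigma^2\ell\,\{1+o_p(1/m)\}\quad\text{uniformly over }0\le n\le N,
\end{equation}
and $h(k)\le C\ell^2$ for all $k$ w.p.a.1. By Lemma \ref{l:null}, $k_0$ is accepted w.p.a.1. This gives $\hat k_e\ge k_e$ and $\hat k_r\le k_r$.

\emph{Step 2: candidates with $n>N$ are rejected.} For $k_e+N<k<k_c$, the block $\{k\}$ and Lemma \ref{l:path}(b) give, simultaneously w.p.a.1,
\[
Q_e(k)^{1/2}\ge\rho_k|y_{k-1}|-R\ge T^{-1-\nu}e^{T^c}-R.
\]
For $k_c<k<k_r-N$, the second block in $\mathcal B_I^r(k)$ is at least $2^I$ away from both ends of the regime, because $m\ge4$. On such a block,
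\begin{equation}\label{d0}
|\rho_t|\ge d_0:=T^{-\bar a}(2^I/T)^\nu,\qquad\text{and}\qquad 2^Id_0\ge T^c.
\end{equation}
There are $O(\log T)$ such blocks, so Lemma \ref{l:block}(b) shows that all of them have $X_B\ge cT^c$ w.p.a.1. In both cases $Q(k)$ exceeds $C\ell^2$.

\emph{Step 3: candidates with $1\le n\le N$.} For \eqref{b1}, \eqref{b2} and \eqref{b3}, respectively, define
\[
g(s)=y_{k_e}^2d(s)^2,\qquad g(s)=\sigma^2d(s)/2,\qquad g(s)=L_T^2d(s)^2,
\]
and let $G(n)=\sum_{s\le n}g(s)$. In the third case we work on the event $\{|y_{k_r}|\ge L_T\}$. We must show that, w.p.a.1, every accepted candidate has $G(n)\le2(1+C/m)\sigma^2\ell$. The function $g$ is known at the start of the regime, is nondecreasing, and satisfies $g(2s)\le D^2g(s)$. Consequently,
\begin{equation}\label{G}
G(2n)\ge2G(n),\qquad ng(n)/(2D^2)\le G(n)\le ng(n).
\end{equation}

Let $\epsilon=1/m$. Put $L=(1-\epsilon)|y_{k_e}|$ in the first case and $L=(1-\epsilon)L_T$ in the third. Since $R(k_0-N,k_0+N)=o_p(\sqrt T/m)$, Lemma \ref{l:path}(a) and (b) show that, w.p.a.1, $|y_{t-1}|\ge L$ for all $t$ of depth at most $N$. Call this event $\Omega$. In the second case let $\Omega$ be the whole space.

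Call a level $i\le I$ \emph{active} if $G(m2^i)\ge\sigma^2\ell$. At each active level, consider the blocks whose depths all lie in $[2^i,m2^i]$. There are at most $m$ of them, and each satisfies
\[
g_B:=2^i\min_{B}g\ge2^ig(2^i)\ge m^{-C}G(m2^i),
\]
where the minimum is over the depths in $B$. Apply Lemma \ref{l:block} with $\min_Bd$ as the lower bound on the speed. Conditionally on the start of the regime, the event $\Omega\cap\{X_B<(1-\epsilon)^4g_B\}$ has probability at most $C/(\epsilon^2g_B)$. By \eqref{G}, $G(m2^i)$ at least doubles from one level to the next. The sum of these probabilities is therefore at most $Cm^C/\ell\to0$. Thus, w.p.a.1, $X_B\ge(1-\epsilon)^4g_B$ for all these blocks.

Now take any $n\le N$ with $G(n)\ge\sigma^2\ell$, and let $i\ge0$ be the smallest level with $m2^i\ge n$. This level is active. The blocks of level $i$ with depths in $[2^i,n]$ lie between $k_0$ and $k$, so they all enter the level $i$ sum in $Q(k)$. If $i=0$, they cover the depths $1,\ldots,n$. Otherwise they omit at most $3\cdot2^i<6n/m$ of these depths. Since $g$ is nondecreasing, replacing it by its minimum on each block loses at most $2^ig(n)<2ng(n)/m$ in total, and nothing if $i=0$. By \eqref{G},
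\[
Q(k)\ge(1-1/m)^4\{G(n)-8ng(n)/m\}\ge(1-C/m)G(n).
\]
If $k$ is accepted, \eqref{thr} gives the required bound. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{th:opt}}: (i) Take any sequence of exponents and any sequence of models in the corresponding classes. The variable $y_{k_e}^2/k_e$ is $\chi_1^2$. Since $\sum_{s\le n}s^\alpha\ge n^{\alpha+1}/(\alpha+1)$ for $\alpha\ge0$, \eqref{b1} and \eqref{b2} give, w.p.a.1,
\[
\frac{y_{k_e}^2}{k_e}\Big(\frac{|\hat k_e-k_e|}{n_e}\Big)^{2\gamma+1}\le1+C/m,\qquad
\Big(\frac{|\hat k_r-k_r|}{n_r}\Big)^{\gamma+1}\le1+C/m.
\]
Both claims follow.

(ii) Let $\kappa=\lfloor T/4\rfloor$ and $\beta=\min(a_1,b_1)/2$. Let $P_0$ be the Gaussian model with dates $\kappa,2\kappa,3\kappa$ and both speeds equal to $T^{-\beta}$. We lengthen one of its regimes by a slow phase on an interval $\mathcal W$ that is normal under $P_0$. Under the new model, the log likelihood ratio with respect to $P_0$ is
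\begin{equation}\label{llr}
\Lambda=\sum_{t\in\mathcal W}\rho_ty_{t-1}\varepsilon_t+K/2,\qquad K=\sum_{t\in\mathcal W}\rho_t^2y_{t-1}^2.
\end{equation}
The first sum is a martingale with predictable variation $K$, so it is $O_p(\sqrt\ell)$ whenever $K=O_p(\ell)$. All limits below hold along arbitrary sequences of exponents, and hence uniformly.

\emph{Emergence.} Let $n^\circ(a)$ be $xn_e$ evaluated at $k_e=\kappa$. The restrictions on $a_1$ and $a_2$ give $T^c\le n^\circ\le T^{1-c}$. Let $n=\lceil(1+2/\ell)n^\circ\rceil$. Obtain $P_a$ from $P_0$ by setting $k_e=\kappa-n$ and $\rho_{k_e+s}=d_e(s)$ for $1\le s\le n$. Then $P_a\in\mathcal P_T(a,b)$ for every $b$. In this model $xn_e\le(1+1/\ell)n^\circ$, so $|\tilde k_e-k_e|\le xn_e$ implies the event
\[
E_a=\{n^\circ(a)/\ell\le\kappa-\tilde k_e\le3n^\circ(a)\}.
\]
The function $\log n^\circ(a)$ is affine in $a$ with slope $2\log T/(2\gamma+1)$. For any value of $\tilde k_e$, the set of $a$ for which $E_a$ occurs thus has measure at most $C\log\ell/\log T$. By Fubini's theorem and Markov's inequality,
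\[
\mathcal N_T^e=\{a:P_0(E_a)>\ell/\log T\}
\]
has measure at most $C\log\ell/\ell\to0$. For $a\notin\mathcal N_T^e$ and $\eta\in(0,1)$, a change of measure and $\log T=e^\ell$ give
\begin{equation}\label{com}
P_a(E_a)\le e^{(1-\eta)\ell}P_0(E_a)+P_a\{\Lambda>(1-\eta)\ell\}\le\ell e^{-\eta\ell}+P_a\{\Lambda>(1-\eta)\ell\}.
\end{equation}

By the definition of $n_e$, $k_e\sum_{\mathcal W}\rho_t^2=\{2x^{2\gamma+1}+o(1)\}\ell$. The Cauchy--Schwarz inequality then gives $\sum_{\mathcal W}\rho_t=O(\sqrt{n\ell/T})\to0$. By Lemma \ref{l:path}(b), $y_{t-1}=y_{k_e}\{1+o_p(1)\}$ uniformly on $\mathcal W$. Hence $\Lambda/\ell$ converges in distribution to $x^{2\gamma+1}\chi_1^2$. Letting $T\to\infty$ and then $\eta\downarrow0$ in \eqref{com} proves the first claim.

\emph{Recovery.} Let $n^\circ(b)=xn_r$, which again lies in $[T^c,T^{1-c}]$, and let $n=\lceil(1+2/\ell)n^\circ\rceil$. Obtain $P_b$ from $P_0$ by setting $k_r=3\kappa+n$ and $\rho_t=-r_t$ on $\mathcal W=(3\kappa,k_r]$, where $r_t=d_r(k_r+1-t)$. Then $P_b\in\mathcal P_T(a,b)$ for every $a$, and $|\tilde k_r-k_r|\le xn_r$ implies
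\[
E_b=\{n^\circ(b)/\ell\le\tilde k_r-3\kappa\le3n^\circ(b)\}.
\]
The slope of $\log n^\circ(b)$ is $\log T/(\gamma+1)$. As before, \eqref{com} holds for $P_b(E_b)$ outside a set $\mathcal N_T^r$ of measure $O(\log\ell/\ell)$.

It remains to bound $K$. On $\mathcal W$,
\[
r_t(2-r_t)y_{t-1}^2=y_{t-1}^2-y_t^2+2(1-r_t)y_{t-1}\varepsilon_t+\varepsilon_t^2.
\]
Multiply by $r_t$, which is nonincreasing in $t$, and sum by parts:
\begin{equation}\label{parts}
\sum_{\mathcal W}(2-r_t)r_t^2y_{t-1}^2\le r_{3\kappa+1}y_{3\kappa}^2+2\sum_{\mathcal W}r_t(1-r_t)y_{t-1}\varepsilon_t+\sum_{\mathcal W}r_t\varepsilon_t^2.
\end{equation}
Because $2\beta<1$, we have $Ey_{3\kappa}^2\le T(1-T^{-2\beta})^{2\kappa}+T^\beta=O(T^\beta)$. Also $r_t\le c_bT^{-2\beta}$, so the first term on the right has mean $o(1)$. By the definition of $n_r$, $\sum_{\mathcal W}r_t=\{4x^{\gamma+1}+o(1)\}\ell$. Taking expectations in \eqref{parts} gives $EK=O(\ell)$. The second term is therefore $O_p(\sqrt\ell)$, and the third is $\sum_{\mathcal W}r_t+o_p(1)$. It follows that $K\le\{2x^{\gamma+1}+o_p(1)\}\ell$, and \eqref{llr} gives $\Lambda\le\{x^{\gamma+1}+o_p(1)\}\ell$. For $x<1$, choose $\eta<1-x^{\gamma+1}$ in \eqref{com} to obtain $P_b(E_b)\to0$. $\blacksquare$

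\bigskip
\noindent{\bf Proof of Theorem \ref{th:hybrid}}: We use the notation of the proof of Theorem \ref{th:main}, and write $\hat k$, $\check k$, $k^\circ$, $\hat\delta$ and $w$ for the quantities attached to $k_0$. Let $n=|\hat k-k_0|$. All statements hold w.p.a.1.

Since $n\le N$, the block $B$ that defines $\hat\delta$ is one of at most $2m$ blocks of level $I$ with depths in $(N,3N]$. Apply Lemma \ref{l:block} to each of them, with $\epsilon=1/m$, the lower bound $d_0$ of \eqref{d0}, and $L=|y_{k_e}|/2$ in the explosive case. (There $V_B\ge2^IL^2$ by Lemma \ref{l:path}(b).) This gives $|M_B|\le A_B/m$, so that
\begin{equation}\label{delta}
(1-1/m)\min_{t\in B}|\rho_t|\le\hat\delta\le(1+1/m)\max_{t\in B}|\rho_t|.
\end{equation}

(i) By \eqref{delta}, $\hat\delta\ge(1-1/m)\max\{d(N),d_0\}$. We also have $|y_{\hat k_e}|\ge(1-1/m)|y_{k_e}|$. With \eqref{thr}, these give $w\le N$ and, for the first two choices of $g$,
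\[
wg(N)\le2(1+C/\sqrt m)\sigma^2\ell.
\]
Because $\hat k_e\ge k_e$ and $\hat k_r\le k_r$, the screening rule ensures $|\check k-k_0|\le\max(w,\,n+w/m)$. Hence
\[
G(|\check k-k_0|)\le\max\{wg(N),\;G(n)+D^2wg(N)/m\},
\]
which proves the versions of \eqref{b1} and \eqref{b2}. On $\{|y_{k_r}|\ge L_T\}$ we have $|y_{\hat k_r}|\ge L_T/2$. Then $w_r=0$ and $\check k_r=\hat k_r$, which proves the version of \eqref{b3}.

(ii) Theorems 2 and 3 of KS, the former due to Pang et al.\ (2018), give the following in this model. First, $k_e^{LS}-k_e=O_p(T^{2a-1})$, which means $k_e^{LS}=k_e$ w.p.a.1 if $a<1/2$. Second, $k_r^{LS}=k_r$ w.p.a.1 if $a<b$, and $k_r^{LS}-k_r=O_p(T^b)$ if $a>b$. These results apply to $k^\circ$ because $\hat k_c=k_c$.

If $a<b$, then $|y_{k_r}|\ge T$ by Lemma \ref{l:path}, and \eqref{b3} gives $\hat k_r=k_r=k_r^\circ$. If $a>b$, then $y_{k_r-N}=O_p(T^{b/2})$. Lemma \ref{l:path}(a) gives $y_{\hat k_r}^2=O_p(N)=o_p(T/\ell)$, so the indicator in $w_r$ equals one. For the emergence date, $T^{-a}n=O_p(T^{a-1}\ell)$, and Lemma \ref{l:path}(b) gives $y_{\hat k_e}=y_{k_e}\{1+o_p(1/m)\}$.

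Now consider the emergence date, or the recovery date with $a>b$. Let $\delta$ be the true speed, and let $w^*=2\sigma^2\ell/(\delta^2y_{k_e}^2)$ or $w^*=4\ell/\delta$, respectively. By \eqref{thr}, \eqref{delta}, Theorem \ref{th:main} and the rates just quoted,
\[
w=\{1+m^{-1/2}+O(1/m)\}w^*,\qquad0\le n\le(1+C/m)w^*,\qquad|k^\circ-k_0|=O_p(w^*/\ell).
\]
Since $m/\ell\to0$, $k^\circ$ passes the screening. $\blacksquare$

\section{Lemmas}

Assumptions \ref{as:dates}--\ref{as:sign} are in force in this appendix.

\begin{lemma}\label{l:path}
(a) If $\rho_t\ge0$ on $(p,q]$, then $|y_q|\ge|y_p|-R(p,q)$. If $-1\le\rho_t\le0$ on $(p,q]$, then $|y_q-\Pi_{p,q}y_p|\le R(p,q)$, and so $|y_q|\le|y_p|+R(p,q)$.\\
(b) For each bubble, $\sqrt T/|y_{k_e}|=O_p(1)$, and $y_t=\Pi_{k_e,t}\{y_{k_e}+O_p(\sqrt N)\}$ uniformly over $k_e\le t\le k_c$. Moreover, $\Pi_{k_e,t}\ge\exp(T^c)$ for $k_e+N\le t\le k_c$.\\
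(c) W.p.a.1, the peaks are exactly the collapse dates.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l:path}}: (a) In the two cases, respectively, write
\[
y_q=\Pi_{p,q}\Big(y_p+\sum_{t=p+1}^q\varepsilon_t/\Pi_{p,t}\Big),\qquad y_q=\Pi_{p,q}y_p+\sum_{t=p+1}^q\Pi_{t,q}\varepsilon_t.
\]
In each sum the weights are monotone in $t$ and lie in $[0,1]$. By Abel summation, the sum is at most $R(p,q)$ in absolute value. In the first case we also have $\Pi_{p,q}\ge1$.

(b) The variable $y_{k_e}$ is the level at the start of the preceding normal regime plus an independent sum of at least $\tau T$ shocks. The Berry--Esseen theorem gives $P(|y_{k_e}|\le\eta\sqrt T)\le C\eta+CT^{-1/2}$. The bound on $\Pi_{k_e,t}$ follows from $\rho_{k_e+s}\ge T^{-\bar a}\{N/(2T)\}^\nu$ for $N/2\le s\le N$. Since $\Pi_{k_e,t}$ is $\F_{t-1}$-measurable, the partial sums of $\varepsilon_t/\Pi_{k_e,t}$ form a martingale with variance at most $\bar\sigma^2(N+1)$. Doob's inequality completes the proof.

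(c) Put $k_r^{(0)}=0$ and consider bubble $j$. The speeds at $k_c$ and $k_c+1$ are at least $r=T^{-1-\nu}$. Thus $|y_{k_c\pm1}|\le|y_{k_c}|/(1+r)+R$, and part (a) gives
\[
|y_t|\le|y_{k_c}|/(1+r)+2R\qquad\text{for }t\in[k_r^{(j-1)},k_r^{(j)}]\setminus\{k_c\}.
\]
By (b), $|y_{k_c}|\ge\exp(T^c)$ w.p.a.1, so $k_c$ is the unique maximizer of $|y_t|$ on this interval. Also $y_{k_e}/y_{k_c}\pto0$ by (b), and $y_{k_r}/y_{k_c}\pto0$ by (a), because $\Pi_{k_c,k_r}\to0$ under Assumption \ref{as:sign}. Hence $k_c$ is a peak w.p.a.1.

Conversely, w.p.a.1 every peak $k$ has $|y_k|>2R$. Let $p<k<q$ be as in the definition of a peak. By (a), there are $u\in(p,k]$ with $\rho_u>0$ and $v\in(k,q]$ with $\rho_v<0$. In particular, $k\in[k_r^{(j-1)},k_r^{(j)})$ for some $j\ge1$. The sign pattern then forces $u\le k_c^{(j)}<v$, so $k_c^{(j)}\in(p,q)$. Each of $k$ and $k_c^{(j)}$ is the unique maximizer of $|y_t|$ on an interval that contains the other. They are therefore equal. $\blacksquare$

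\begin{lemma}\label{l:null}
For each bubble and $j\in\{e,r\}$, $Q_j(k_j)\le2\{1+1/(2m)\}\sigma_{k_j}^2\ell$ w.p.a.1.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l:null}}: Rescale so that $\sigma_{k_j}=1$. Every block involved lies in a normal regime and within $2N$ of $k_j$. On it, $S_B=M_B$ and $\sigma_t^2=1+O(N/T)$. By the Cauchy--Schwarz inequality, $Z_B^2\le\sum_B\varepsilon_t^2$. The sums at all levels with $2^i\le\sqrt\ell$ are thus bounded by one sum of $O(m\sqrt\ell)$ squared shocks, which is $o_p(\ell)$.

Now consider $B=(p,p+n]$ with $n=2^i>\sqrt\ell$. Put
\[
v_B=n(y_p^2+n),\qquad U_B=\sum_{t\in B}y_{t-1}^2(\varepsilon_t^2-\sigma_t^2),\qquad z=\min(n^{1/8},\log^2T)\ge\ell^{1/16}.
\]
Given $\F_p$, we have $EV_B\le Cv_B$ and $EU_B^2\le Cv_B^2/n$. Moreover, $nV_B\ge(\sum_By_{t-1})^2$, and
\[
\sum_{t\in B}y_{t-1}=ny_p+\sum_{u=1}^{n-1}(n-u)\varepsilon_{p+u}
\]
has conditional standard deviation of exact order $n^{3/2}$. A standard normal variable $Y$ satisfies $\sup_xP(|x+Y|\le\eta\sqrt{1+x^2})\le C\eta$. The Berry--Esseen theorem therefore gives $P(V_B<v_B/z^2)\le C/z+Cn^{-1/2}$. Markov's inequality gives $P(V_B>zv_B)\le C/z$ and $P(|U_B|>v_B/z^3)\le Cz^6/n$. So, except with probability $C/z$,
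\begin{equation}\label{good}
z^{-2}\le V_B/v_B\le z\qquad\text{and}\qquad|U_B|\le V_B/z.
\end{equation}
Summed over all these blocks, the exceptional probabilities are at most $Cm(\ell^{-1/16}+1/\log T)\to0$. On \eqref{good},
\[
\tilde V_B:=\tfrac13\sum_{t\in B}y_{t-1}^2(\varepsilon_t^2+2\sigma_t^2)\le(1+\ell^{-1/16})V_B.
\]

We next use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It holds for all real $x$ because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$. Suppose that each $\lambda_B$ is known at the start of $B$. Taking $x=\lambda_By_{t-1}\varepsilon_t$ and conditioning successively gives
\[
E\exp\sum_{B\in\mathcal B_i^j(k_j)}(\lambda_BM_B-\lambda_B^2\tilde V_B/2)\le1.
\]
Let each $\lambda_B\sqrt{v_B}$ range over $\Gamma=\{0\}\cup\{e^{u/\ell}:u\in\mathbb Z,\,|u|\le4\ell^2\}$. There are at most $2e^\ell$ levels and $|\Gamma|^m=e^{o(\sqrt\ell)}$ choices at each. By Markov's inequality, w.p.a.1 and for all levels and choices simultaneously,
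\begin{equation}\label{union}
\sum_B(\lambda_BM_B-\lambda_B^2\tilde V_B/2)\le\ell+\sqrt\ell.
\end{equation}

Let $x_B=\min(Z_B^+,\ell)$. If $x_B<1$, take $\lambda_B=0$. Otherwise $x_B\sqrt{v_B/V_B}\in[e^{-\ell},e^{3\ell}]$ by \eqref{good}, so we can take $\lambda_B=\zeta_Bx_B/\sqrt{V_B}$ for some $\zeta_B\in[e^{-1/\ell},1]$. The corresponding summand in \eqref{union} is at least $(1-2\ell^{-1/16})x_B^2/2$. Hence, at every level,
\[
\sum_Bx_B^2\le m+\frac{2(\ell+\sqrt\ell)}{1-2\ell^{-1/16}}\le2\{1+1/(2m)\}\ell.
\]
The right side is less than $\ell^2$, so $x_B=Z_B^+$ for every block. $\blacksquare$

\begin{lemma}\label{l:block}
Let $B=(p,p+n]$ be a nonrandom interval within an explosive or a collapsing regime, and let $X_B=(Z_B^+)^2$ or $X_B=(Z_B^-)^2$ accordingly. Suppose that $|\rho_t|\ge d$ on $B$ for a nonrandom $d>0$, and let $0<\epsilon<1$. Probabilities below are conditional on $\F_p$.\\
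(a) Let $L>0$ be $\F_p$-measurable. Outside an event of probability at most $C/(\epsilon^2nd^2L^2)$, the inequality $V_B\ge nL^2$ implies $|M_B|\le\epsilon A_B$ and $X_B\ge(1-\epsilon)^2nd^2L^2$.\\
(b) In a collapsing regime, outside an event of probability at most $C/(\epsilon^2nd)$, we have $|M_B|\le\epsilon A_B$ and $X_B\ge(1-\epsilon)^3(d/2)\sum_{t\in B}\sigma_t^2$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l:block}}: We have $S_B=\pm A_B+M_B$, with the sign of the regime, and $A_B\ge dV_B$. Therefore
\begin{equation}\label{XA}
|M_B|\le\epsilon A_B\quad\text{implies}\quad X_B\ge(1-\epsilon)^2A_B^2/V_B\ge(1-\epsilon)^2dA_B.
\end{equation}
Dubins and Savage (1965) show the following. If $M$ is a sum of increments with conditional mean zero and cumulated conditional variance $\langle M\rangle$, then $P(M\ge\alpha\langle M\rangle+\beta)\le1/(1+\alpha\beta)$ for $\alpha,\beta>0$. Here $\langle M_B\rangle\le\bar\sigma^2A_B/d$. For $\eta>0$ and $\F_p$-measurable $x>0$, it follows that
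\begin{equation}\label{DS}
P\{|M_B|>\eta(A_B+x)\}\le2\bar\sigma^2/(\eta^2dx).
\end{equation}

(a) Take $\eta=\epsilon/2$ and $x=ndL^2$ in \eqref{DS}. If $V_B\ge nL^2$, then $A_B\ge x$, and \eqref{XA} gives the claim.

(b) Let $M_B'=\sum_B(1+\rho_t)y_{t-1}\varepsilon_t$. It also satisfies \eqref{DS}, because $0\le1+\rho_t\le1$. Squaring $y_t=(1+\rho_t)y_{t-1}+\varepsilon_t$ and summing over $B$ gives
\begin{equation}\label{energy}
2A_B\ge\sum_{t\in B}\varepsilon_t^2+2M_B'-(y_{p+n}^2-y_p^2).
\end{equation}
Since $0\le1+\rho_t\le1-d$, we have $E(y_{p+n}^2\mid\F_p)\le e^{-2nd}y_p^2+\bar\sigma^2/d$. By Markov's inequality,
\[
P(y_{p+n}^2>y_p^2+\eta n)\le e^{-2nd}+\bar\sigma^2/(\eta nd).
\]
Let $\Sigma=\sum_B\sigma_t^2$ and $0<\eta<1$. Combine the last bound with Chebyshev's inequality for $\sum_B\varepsilon_t^2$ and with \eqref{DS} at $x=n$. Outside an event of probability at most $C/(\eta^2nd)$,
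\[
y_{p+n}^2-y_p^2\le\eta n,\qquad\sum_{t\in B}\varepsilon_t^2\ge\Sigma-\eta n,\qquad\max(|M_B|,|M_B'|)\le\eta(A_B+n).
\]
Then \eqref{energy} gives $2(1+\eta)A_B\ge\Sigma-4\eta n$. Since $\Sigma\ge\underline\sigma^2n$, taking $\eta=c\epsilon$ with $c$ small enough yields $A_B\ge(1-\epsilon/2)\Sigma/2$ and $|M_B|\le\epsilon A_B$. The claim follows from \eqref{XA}. $\blacksquare$

\end{document}
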